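# The Value of Mixed Equilibria in Public Signaling for Spatial Resource Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study public signaling in the two-location, two-state model of Yang, Iyer and Frazier, in which agents decide whether to move to an uncertain shared resource. Known algorithms follow every signal with a pure equilibrium, and we ask how much this loses. Contrary to a theorem of that paper, a mixed equilibrium can beat every pure one. Suppose the resource is present with prior probability $\mu$, and $K\ge2$ agents move in the threshold equilibrium when its presence is known. We show that the worst-case ratio between the optimal welfare with and without mixed equilibria is within an additive $3/2$ of

$$\frac12\sqrt{\frac{\mu}{K(1-\mu)}}.$$

We also show that computing the optimal public welfare is NP-hard for every fixed rational prior in $(0,1)$. Finally, we give a polynomial-time approximation scheme when the prior is bounded away from one and the resource sharing function has log-convex decrements, a class that contains our hard instances.

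## 1 Introduction

A ride-hailing platform that announces high demand at a stadium starts a game among nearby drivers. Each driver weighs the cost of the trip against her share of the riders, and that share depends on how many others come. The value of the announcement therefore depends on which equilibrium follows it.

The natural outcome is that the closest drivers go, up to the last one who can cover her cost. That last driver may gain almost nothing while sharply reducing everyone else's earnings. There is another possibility: two marginal drivers can hold each other to zero profit even though each goes only rarely. The drivers who go for certain then face less competition.

How much is such randomization worth to a principal who already controls the agents' information? Can she reproduce its effect by adding noise to her announcement? If not, can she compute how to use it?

### 1.1 Overview of Model and Main Results

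We use the model of [11]. Each of $N$ agents may pay a personal cost to move to a location that holds a resource with probability $\mu$. The principal commits to a public signal and selects an equilibrium after each realization. Let OPT be her optimal expected social welfare, and let PURE be the optimum when only pure equilibria are allowed. Theorem 2 of [11] would imply that the two are equal. We give a three-agent counterexample and then study the gap.

In Section 3 we locate the beliefs at which mixing matters. The number of movers in the threshold equilibrium rises with the belief, up to some number $K$. At every belief where it is below $K$, we show that every equilibrium is weakly dominated by a public lottery over two pure equilibria.

Our main result, in Section 4, measures the remaining gain. For $K\ge2$,

$$\mathrm{OPT}\le(1+\Lambda)\,\mathrm{PURE},\qquad \Lambda\triangleq\frac12\sqrt{\frac{\mu}{K(1-\mu)}}.$$

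For every $K\ge2$ and every $\mu\in(0,1)$, some instance has ratio at least $\Lambda-3/2$.

In Section 5 we turn to computation. We show that computing OPT is NP-hard for every fixed rational prior in $(0,1)$. For sharing functions with log-convex decrements and priors bounded away from one, we give an approximation scheme that outputs exact equilibria.

### 1.2 Related Work

We follow the Bayesian persuasion framework of [8]. The closest work is [11], which introduces our model and gives polynomial-size linear programs for private and public signaling. Its private signaling results are unaffected by our counterexample, and its public program correctly computes PURE. [12] extends both algorithms to singleton congestion games with a constant number of resources, explicitly assuming pure equilibria after public signals. Our hardness result shows that this assumption matters already with two resources and two states. [9] bounds the gains between classes of signaling schemes by the price of anarchy.

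Equilibria in which some agents enter for certain while others randomize are well known in symmetric market entry games [1, 5]. Our contribution concerns their value to an information designer. Finding a best Nash equilibrium is NP-hard in general games [7], and public signaling is hard in several settings where the number of states or resources grows [3, 6, 12]. In our reduction, agents have two actions and differ only in one number.

Our proofs use classical comparisons between Bernoulli sums and Poisson variables, including the sign-change argument for relative log-concavity [10]. Poisson approximation is also central to the algorithms of [4] for approximate equilibria of anonymous games. Here we use it to replace an exact equilibrium by another exact equilibrium with few participants.

## 2 Model and Preliminaries

### 2.1 Model

There are $N$ agents with moving costs $0<r_1\le\dots\le r_N$, and a resource level $\theta\in\{0,1\}$. An agent who stays receives $0$. If $n$ agents move, each mover $i$ receives $\theta F(n)-r_i$. Social welfare is the sum of the agents' utilities. Throughout, we use the assumption of [11] in the following form.

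**Assumption 1.** *The sharing function $F$ is positive, strictly decreasing and convex, and $nF(n)$ is nondecreasing and concave.*

Let $D(n)\triangleq F(n)-F(n+1)>0$. Assumption 1 gives

$$D(n)\text{ is nonincreasing},\qquad nD(n)\le F(n+1),\qquad n(n+1)D(n)\text{ is nondecreasing}.\tag{1}$$

When applying Jensen's inequality to $F$, we interpolate it linearly.

### 2.2 Strategies and equilibrium

After a public signal, the agents share a belief $q$ that $\theta=1$. In a profile $p$, agent $i$ moves independently with probability $p_i$. She is a *sure mover* if $p_i=1$ and a *mixer* if $0<p_i<1$. Let $S$ be the number of movers and $S_{-i}$ the number other than $i$. Her utility from moving is

$$u_i=q\,\mathbb E F(S_{-i}+1)-r_i.$$

The profile is an equilibrium if $p_iu_i\ge0$ and $(1-p_i)u_i\le0$ for all $i$. We write $W(q,p)$ for its expected welfare, and $V(q)$ for the highest equilibrium welfare at $q$.

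The *critical beliefs* $q_n\triangleq r_n/F(n)$ are strictly increasing and may exceed one. Let

$$k(q)\triangleq|\{n:q_n<q\}|,\qquad K\triangleq k(1).$$

In the *threshold equilibrium* at $q$, the first $k(q)$ agents move and the others stay. Denote its welfare by $T(q)$. Define

$$R_n=\sum_{i\le n}r_i,\qquad A_n=nr_n-R_n,\qquad B_n=(n-1)D(n-1),\quad B_1=0.$$

The sequence $A_n$ is nonnegative and nondecreasing. For $1\le k\le K$, direct calculation gives

$$T(q_k)=A_k+q_kB_k,\qquad T(q)=A_k+k\,(qF(k)-r_k)\ \text{ when }k(q)=k.\tag{2}$$

Thus $T$ increases linearly between critical beliefs and drops by $q_kB_k$ just after $q_k$.

### 2.3 Information structure

Let $\mu\in(0,1)$ be the prior probability that $\theta=1$. A public mechanism amounts to a lottery over posteriors with mean $\mu$, together with an equilibrium at each posterior [8]. Lemma 1 below shows that $T(q)$ is the highest welfare of a pure equilibrium. Therefore

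$$\mathrm{OPT}=\operatorname{cav}V(\mu),\qquad \mathrm{PURE}=\operatorname{cav}T(\mu),$$

where $\operatorname{cav}$ denotes the least concave majorant on $[0,1]$. Both $V$ and $T$ are upper semicontinuous, so each optimum is attained with two signals.

## 3 Equilibrium Structure

We first show that $V$ and $T$ can differ.

**Example:** Let $N=3$, let $(F(1),F(2),F(3))=(1,0.6,0.45)$, and let every cost be $0.57$. At $q=1$, the threshold equilibrium has two movers and welfare $0.06$.

Suppose instead that agent 1 moves and each of the others moves with probability $0.2$. The mixers are indifferent, since $0.8(0.6)+0.2(0.45)=0.57$. Agent 1 earns

$$0.64+0.32(0.6)+0.04(0.45)-0.57=0.28.$$

This is therefore an equilibrium with welfare $0.28$.

The gain survives optimal signaling. At $\mu=0.99$, the best pure mechanism induces posteriors $0.95$ and $1$ with probabilities $0.2$ and $0.8$, and has welfare $0.124$. Using the mixed equilibrium at posterior $1$ raises this to $0.3$.

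The example contradicts Theorem 2 of [11], which asserts $V=T$. The proof there concludes that $\mathbb ES\ge k(q)$ from $\mathbb ES+1>k(q)$. That step fails when $\mathbb ES$ is not an integer. In the example, $\mathbb ES=1.4$ and $k(1)=2$.

To bound the gain, we use the fact that only sure movers earn anything. All proofs are in Appendix A.

**Lemma 1.** *Let $p$ be an equilibrium at $q$ with $h$ sure movers and $W(q,p)>T(q)$. Then $p$ is not pure and $1\le h<k(q)$. Moreover, there is an agent $j$ with $p_j<1$ such that $Z=S_{-j}$ satisfies*

$$q\,\mathbb EF(Z+1)\le r_{h+1},\qquad W(q,p)\le qh\,\mathbb EF(Z)-R_h\le A_{h+1}+qh\,\mathbb ED(Z).\tag{3}$$

The next inequality controls the last term, using the independence of the agents' choices. In its statement and proof, we set $D(N)=D(N-1)$.

**Lemma 2.** *Let $1\le h\le m<N$ be integers and let $x\in[0,1]$. Let $Z\le N-1$ be $h$ plus a sum of independent Bernoulli variables, with $\mathbb EZ\ge m+x$. Then*

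$$h\,\mathbb ED(Z)\le(1-x)\,mD(m)+x\,(m+1)D(m+1).$$

*If $h<m$ and $x=0$, the inequality has slack at least a positive constant depending only on $h,m,D(m),D(m+1)$.*

The two lemmas give the following replacement for Theorem 2 of [11].

**Theorem 1.** *We have $V(q)=0$ when $q\le q_1$. Furthermore:*

*(a) If $1\le k<K$ and $q=(1-\lambda)q_k+\lambda q_{k+1}$ with $0<\lambda\le1$, then*
$$V(q)\le(1-\lambda)T(q_k)+\lambda T(q_{k+1}).$$

*(b) If $K\ge1$ and $q_K<q\le1$, then $V(q)\le\max\{T(q),\,A_K+qB_K\}$.*

Below $q_K$, the principal can therefore dispense with mixing by splitting the belief between the adjacent critical beliefs. On the last interval, the same split could require a posterior greater than one. This is the only place where she needs mixed equilibria.

**Remark.** Theorem 1 implies that $\mathrm{OPT}=\mathrm{PURE}$ for every prior if $K\le1$, or if $K(F(K)-r_K)\ge B_K$. In the latter case, the bound in (b) lies below the chord of $T$ from $q_K$ to $1$. By (1), the condition holds whenever $q_K\le1-1/K$.

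## 4 The Value of Mixed Equilibria

We now determine how much the last interval can contribute.

**Theorem 2.** *Let $K\ge2$, $\mu\in(0,1)$ and $\Lambda=\frac12\sqrt{\mu/(K(1-\mu))}$.*

*(a) Every instance with $k(1)=K$ satisfies $\mathrm{OPT}\le(1+\Lambda)\,\mathrm{PURE}$.*

*(b) Some instance with $k(1)=K$ satisfies $\mathrm{OPT}/\mathrm{PURE}\ge\Lambda-3/2$. It has $F(n)=1/n$ and $K+1$ agents with equal costs.*

The square root comes from a tradeoff. To keep the $K$th agent out with pure strategies, the principal must lower the posterior to $q_K$ by sometimes announcing a resource that is absent. If that agent's profit margin is very small, a few false announcements suffice. If the margin is large, the pure equilibrium already has substantial welfare. Pure mechanisms do worst between these cases.

In particular, pure equilibria are nearly optimal when $K(1-\mu)$ is large. Over all instances, the worst ratio is $\sqrt{\mu/(8(1-\mu))}+O(1)$. This is unbounded as $\mu\to1$, even with three identical agents.

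## 5 Optimal Public Signaling Mechanism

Call $F$ *regular* if $D$ is log-convex, that is, if $D(n+1)/D(n)$ is nondecreasing. Affine functions are regular. So are the functions $n^{-\alpha}$ used in [11], since their decrements are positive mixtures of geometric sequences.

Both results in this section construct equilibria from a group of agents with similar costs. The following lemma provides them.

**Lemma 3.** *Let $h\ge1$, let $J\subseteq\{h+2,\dots,N\}$ have $m\ge1$ elements, and suppose $\delta\triangleq qF(h+1)-r_{h+1}>0$. Suppose $\tau\in(0,1/4]$ and $H>0$ satisfy*

1. $q\,\mathbb EF(h+1+\mathrm{Bin}(m,\tau))\le r_{h+1}$;
2. $\mathbb ED(h+1+\mathrm{Bin}(m-1,2\tau))\ge H\,D(h+1)$;
3. $\sum_{j\in J}(r_j-r_{h+1})\le H\min\{\delta,\ \tau qD(h+1)\}$.

*Then there is an equilibrium at $q$ in which agents $1,\dots,h$ move, the agents in $J\cup\{h+1\}$ are indifferent, and all others stay. It has $p_{h+1}\le\tau$ and $p_j\le2\tau$ for $j\in J$. If $X$ counts the movers in $J$, its welfare is*
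$$A_{h+1}+qh(1-p_{h+1})\,\mathbb ED(h+X).$$

### 5.1 Hardness

When mixers move rarely, their costs in excess of $r_K$ must fit within the margin $qF(K)-r_K$. To first order, welfare is highest when they fill this margin exactly. Choosing the mixers is thus a Subset Sum problem. The principal might evade it by adjusting $q$, so our reduction also makes that adjustment costly.

**Theorem 3.** *In the following problems, the input consists of rational costs and a rational number $v$.*

*(a) Fix any rational-valued, polynomial-time computable $F$ satisfying Assumption 1 on the positive integers. Deciding whether $V(1)>v$ is NP-hard.*

*(b) For every fixed rational $\mu\in(0,1)$, there is a fixed regular $F$ satisfying Assumption 1 for which deciding whether $\mathrm{OPT}>v$ is NP-hard.*

By contrast, both PURE and the optimal private mechanism are computable in polynomial time [11].

### 5.2 An approximation scheme

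For regular $F$, a large group of mixers can be replaced by a bounded group whose number of movers is nearly Poisson.

**Lemma 4.** *Let $F$ be regular and $\varepsilon\in(0,1)$. Put $m=\lceil5(K+3)^2/\varepsilon\rceil$ and $L=2m^2(2K+7)^2$. At every belief $q$, some equilibrium with welfare at least $(1-\varepsilon)V(q)$ has $p_i>0$ for at most $K+L$ agents.*

When $K$ is large, Theorem 2 lets us use pure equilibria. When $K$ is small, Lemma 4 lets us enumerate the participants. We obtain the following theorem.

**Theorem 4.** *For each fixed $\varepsilon\in(0,1)$, there is a polynomial-time algorithm with the following guarantee. Given a rational instance with regular $F$ and $\mu\le1-\varepsilon$, it outputs a public mechanism with at most two signals, and an exact equilibrium after each, whose welfare is at least $(1-\varepsilon)\mathrm{OPT}$. The output probabilities are real algebraic numbers.*

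## 6 Discussion

In this model, noise in a public signal can replace randomization by the agents everywhere except on the last interval of beliefs. That exception is enough to create an unbounded welfare gap and to make the design problem NP-hard.

Our reduction is from Subset Sum, so it does not exclude a fully polynomial approximation scheme. We also leave open whether Theorem 4 extends to irregular sharing functions, or to priors arbitrarily close to one when $K$ is unbounded. Finally, like [11], we let the principal select the equilibrium. Adversarial selection would require a different analysis.

## Appendix A. Proofs

Write $Y_y$ for a Poisson variable with mean $y$. If $X$ is a sum of independent Bernoulli variables and $f$ is convex on the nonnegative integers, then

$$\mathbb Ef(X)\le\mathbb Ef(Y_{\mathbb EX}).\tag{4}$$

For one summand, this follows from $f(n)\ge f(0)+n(f(1)-f(0))$. The general case follows by replacing the summands one at a time.

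### Proof of Lemma 1

An agent with $p_i<1$ earns zero, so

$$W(q,p)=\sum_{i:p_i=1}(q\,\mathbb EF(S)-r_i).$$

Since $T(q)\ge0$, we have $h\ge1$. If $h\ge k(q)$, then

$$W(q,p)\le\sum_{i\le h}(qF(h)-r_i)\le T(q),$$

because the terms with $i>k(q)$ are nonpositive and $F$ is decreasing. Hence $h<k(q)$.

Some $j\le h+1$ has $p_j<1$, and her equilibrium condition gives the first inequality in (3). Since $r_{h+1}<qF(h+1)$, the variable $Z$ is not identically $h$, so $p$ is not pure. The welfare bounds follow from $S\ge Z$ and $F(Z)=F(Z+1)+D(Z)$. ∎

### Proof of Lemma 2

Define on the positive integers

$$\bar D(n)=\begin{cases}\dfrac{m(m+1)}{n(n+1)}D(m),&n\le m,\\[2mm] D(m+1),&n>m.\end{cases}$$

By (1), $\bar D\ge D$, the function $\bar D$ is nonincreasing, and $n(n+1)\bar D(n)$ is nondecreasing. The decrement $\bar D(n)-\bar D(n+1)$ equals $2\bar D(n)/(n+2)$ for $n<m$, is at most this quantity for $n=m$, and vanishes afterwards. Thus $\bar D$ is convex.

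Let $\psi(y)=\mathbb E\bar D(h+Y_y)$. Its first two derivatives are the expected first and second differences of $\bar D$, so $\psi$ is nonincreasing and convex. By (4),

$$\mathbb ED(Z)\le\psi(m-h+x)\le(1-x)\psi(m-h)+x\psi(m+1-h).\tag{5}$$

Fix an integer $l\ge h$. The probability mass function of $h+Y_{l-h}$ is nondecreasing on $\{h,\dots,l\}$. Condition on this set, and then replace the conditional distribution by the uniform one. Since $\bar D$ is nonincreasing, neither step lowers its expectation. Therefore

$$\psi(l-h)\le\frac{1}{l-h+1}\sum_{n=h}^{l}\bar D(n)\le\frac{l(l+1)\bar D(l)}{l-h+1}\left(\frac1h-\frac1{l+1}\right)=\frac{l\bar D(l)}h.$$

Substituting $l=m$ and $l=m+1$ in (5) proves the inequality. If $h<m=l$, the conditioning step is strict. Then $mD(m)-h\psi(m-h)>0$ is the claimed slack. ∎

### Proof of Theorem 1

The case $q\le q_1$ follows from Lemma 1. By (2), $T(q)$ satisfies both claimed bounds. It remains to consider an equilibrium with $W(q,p)>T(q)$. Take $h$ and $Z$ from Lemma 1.

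For (a), put $x=\lambda q_{k+1}/q$, so that $1-x=(1-\lambda)q_k/q$. Since $h+1\le k$, Jensen's inequality gives

$$qF(\mathbb EZ+1)\le r_{h+1}\le(1-\lambda)r_k+\lambda r_{k+1}=qF(k+x).$$

Hence $\mathbb EZ\ge k-1+x$. Lemma 2 with $m=k-1$ and (3) yield

$$W(q,p)\le A_k+(1-\lambda)q_kB_k+\lambda q_{k+1}B_{k+1}.$$

Now use $A_k\le A_{k+1}$ and (2).

For (b), we have $qF(\mathbb EZ+1)\le r_K<qF(K)$, so $\mathbb EZ\ge K-1$. Apply Lemma 2 with $m=K-1$ and $x=0$, and use (3). ∎

### Proof of Theorem 2

**(a)** By the remark after Theorem 1, we may assume $A_K+B_K>T(1)$. Let $\tilde T$ agree with $T$ on $[0,1)$, and set $\tilde T(1)=A_K+B_K$. Theorem 1 gives $V\le\operatorname{cav}\tilde T$. Hence some lottery over posteriors with mean $\mu$ has expected $\tilde T$-value at least OPT. Let $w\le\mu$ be its mass at posterior $1$.

Define

$$\beta=\frac{1-\mu}{\mu},\qquad b=\frac1{q_K}-1,\qquad\Gamma=\frac{\mathrm{OPT}-\mathrm{PURE}}{\mu},\qquad U(z)=(1+z)\operatorname{cav}T\!\left(\frac1{1+z}\right).$$

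As a perspective of a concave function, $U$ is concave on $[0,\infty)$. It is nonnegative and hence nondecreasing. Also $U(0)=T(1)$ and $\mu U(\beta)=\mathrm{PURE}$. We bound $\Gamma$ in two ways.

First, evaluate the same lottery using $T$. By (1) and (2),

$$\Gamma\le\tilde T(1)-T(1)=B_K-K(F(K)-r_K)\le r_K.$$

Consequently,

$$U(0)\ge K(F(K)-r_K)=Kb\,r_K\ge Kb\,\Gamma.\tag{6}$$

Second, replace the mass $w$ at posterior $1$ by mass $w/q_K$ at posterior $q_K$. Its contribution to the value becomes $w(A_K/q_K+B_K)\ge w\tilde T(1)$. The new measure has first moment $\mu$, total mass $1+wb$, and no mass at $1$. Normalizing it gives

$$\mathrm{OPT}\le(1+wb)\operatorname{cav}T\!\left(\frac{\mu}{1+wb}\right)=\mu U\!\left(\beta+\frac{wb}\mu\right)\le\mu U(\beta+b).$$

By concavity,

$$\Gamma\le U(\beta+b)-U(\beta)\le\frac b\beta\,(U(\beta)-U(0)).\tag{7}$$

Combining (6) and (7),

$$U(\beta)\ge\left(Kb+\frac\beta b\right)\Gamma\ge2\sqrt{K\beta}\;\Gamma=\frac\Gamma\Lambda,$$

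which proves (a).

**(b)** The claim is trivial unless $\Lambda>3/2$. In that case put $b=\sqrt{\beta/K}$, so that $Kb=1/(2\Lambda)<1/3$ and $\beta<b$. Let $F(n)=1/n$, and give all $K+1$ agents the cost $c=1/(K(1+b))$. Then $q_n=nc$ and $q_K<\mu<1<q_{K+1}$.

By (2), $T(q_n)=c$ for $2\le n\le K$, and $T(1)=b/(1+b)<c$. The decreasing line through $(q_K,c)$ and $(1,T(1))$ therefore lies above $T$. So the best pure mechanism uses these two posteriors. Its mass at $1$ is at most $\mu$, and hence

$$\mathrm{PURE}\le\frac{1-\mu}{1-q_K}\,c+\mu b=2\mu b.$$

At belief $1$, let $K-1$ agents move for certain, and let each of the other two move with probability $\pi=(K+1)b/(1+b)<1$. Since $(1-\pi)/K+\pi/(K+1)=c$, these two agents are indifferent. If $j$ is one of them, each sure mover earns

$$\mathbb EF(S)-\mathbb EF(S_{-j}+1)=(1-\pi)\,\mathbb ED(S_{-j})\ge(1-\pi)^2D(K-1).$$

The profile is thus an equilibrium with welfare at least $(1-\pi)^2/K\ge1/K-3b$. Full revelation gives $\mathrm{OPT}\ge\mu(1/K-3b)$. Dividing by $2\mu b$ proves (b). ∎

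### Proof of Lemma 3

Put $\bar d_j=(r_j-r_{h+1})/(qHD(h+1))$ for $j\in J$. Condition 3 gives $\bar d_j\le\tau$. For $d\in\prod_{j\in J}[0,\bar d_j]$ and $s\in[0,\tau]$, let $X$ count the movers in $J$ when agent $j$ moves with probability $s+d_j$.

The quantity $q\,\mathbb EF(h+1+X)$ is continuous in $(s,d)$ and strictly decreasing in $s$. At $s=0$, convexity and condition 3 show that it is at least

$$qF(h+1)-qD(h+1)\sum_j\bar d_j\ge r_{h+1}.$$

At $s=\tau$, it is at most $r_{h+1}$ by condition 1. It therefore equals $r_{h+1}$ at a unique $s(d)$, which depends continuously on $d$.

With $s=s(d)$, consider the map

$$d_j\longmapsto\frac{r_j-r_{h+1}}{q\,\mathbb ED(h+1+X_{-j})},\qquad j\in J.$$

By condition 2, it sends the box into itself. Brouwer's theorem gives a fixed point. Set $p_{h+1}=s$ and $p_j=s+d_j$. Then $u_{h+1}=0$. Subtracting the two agents' utilities, as in the proof of Proposition 2 of [11], gives

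$$u_j-u_{h+1}=q\,d_j\,\mathbb ED(h+1+X_{-j})-(r_j-r_{h+1})=0.$$

Finally,

$$q\,\mathbb EF(S)=r_{h+1}+q(1-p_{h+1})\,\mathbb ED(h+X).$$

Thus the first $h$ agents are willing to move, and the welfare is as stated. Any remaining agent would receive at most $q\,\mathbb EF(h+1+X)=r_{h+1}$ from the resource, which is at most her cost. ∎

### Proof of Theorem 3

**The construction.** Fix $F$ and $h\ge1$, and put $K=h+1$. Take a Subset Sum instance with target $t$ and positive integers $s_{K+1}\le\dots\le s_N\le t$. Set $s_i=0$ for $i\le K$, and write $s(M)=\sum_{i\in M}s_i$. Define

$$\sigma=\frac1{4K^2N},\qquad\delta=\eta(t+\sigma),\qquad c=F(K)-\delta,\qquad r_i=c+\eta s_i.$$

Below, $O(\eta^a)$ denotes a quantity of absolute value at most $C(Nt)^C\eta^a$, where $C$ depends only on $F$ and $h$. We take $\eta=(2Nt)^{-C'}$ for a sufficiently large integer constant $C'$. The reduction then has polynomial size.

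We have $k(1)=K$, $A_K=0$ and $1-q_K=O(\eta)$. For $q\in(q_K,1]$, put $\delta_q=qF(K)-c\in(0,\delta]$. Then $T(q)=K\delta_q=O(\eta)$.

Consider an equilibrium at such a $q$. If its number of sure movers differs from $h$, its welfare is at most $B_K-\gamma$ for a constant $\gamma>0$. This follows from the proof of Theorem 1(b) and the slack in Lemma 2. The thresholds we compare with on $(q_K,1]$ are all $B_K+O(\eta)$, so we may ignore these equilibria.

**Equilibria with $h$ sure movers.** Let $I$ be the set of sure movers. Let $X$ count the other movers, and put

$$x=\mathbb EX,\qquad g=qD(K)x-\delta_q,\qquad\rho=\frac{hD(h)}{D(K)}.$$

Some agent $j\notin I$ has cost $c$. Her equilibrium condition and convexity give

$$c\ge q\,\mathbb EF(K+X_{-j})\ge qF(K)-qD(K)x.$$

Hence $g\ge0$, and there is at least one mixer.

If $i$ and $j$ are distinct mixers, then $c\le r_j\le q(F(K)-p_iD(K))$, so $p_i=O(\eta)$. Thus, for any number of mixers, $\mathbb E[X(X-1)]=O(\eta^2)$. Up to an error $O(\eta^2)$, we may therefore replace each payoff, as a function of $X$ or $X_{-j}$, by the affine function agreeing with it at $0$ and $1$. For the sure movers this gives

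$$W(q,p)=qB_K+(h-\rho)\delta_q-\rho g-\eta s(I)+O(\eta^2).\tag{8}$$

Let $M$ be any set of indifferent agents outside $I$ that contains all mixers. For $j\in M$, indifference gives $\eta s_j=\delta_q-qD(K)(x-p_j)+O(\eta^2)$. Summing over $M$,

$$\eta\,(t+\sigma-s(M))=(\delta-\delta_q)+(|M|-1)g+O(\eta^2).\tag{9}$$

The first two terms on the right are nonnegative, so the integer $s(M)$ is at most $t$. In a no-instance it is at most $t-1$, and (9) gives

$$(\delta-\delta_q)+Ng\ge\eta.\tag{10}$$

In a yes-instance, choose $J\subseteq\{K+1,\dots,N\}$ with $s(J)=t$. Apply Lemma 3 with $q=1$, $\tau=\delta/D(K)$ and $H=1-2N\tau$. Condition 1 holds because its binomial variable is positive with probability at least $\tau$. Condition 2 holds because its binomial variable is zero with probability at least $H$. Condition 3 reads $\eta t\le H\delta$, which holds for our choice of $\eta$. Taking $M=J\cup\{K\}$ in (9), we obtain an equilibrium with

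$$q=1,\qquad s(I)=0,\qquad g\le\sigma\eta+O(\eta^2).\tag{11}$$

**(a)** Take $h=1$. By (8), (10) and (11), the Subset Sum instance has a solution exactly when

$$V(1)>B_2+(1-\rho)\delta-\frac{\rho\eta}{2N}.$$

**(b)** Take $h=\lceil4/\mu\rceil$ and

$$F(n)=\frac1h+\frac1n\quad(n\le h+1),\qquad F(n)=\frac{4h+2}{h(n+h+1)}\quad(n\ge h).$$

Both formulas satisfy Assumption 1, and they agree at $h$ and $h+1$. Hence $F$ satisfies it too. The ratio $D(n+1)/D(n)$ equals $n/(n+2)$ for $n<h$ and $(n+h+1)/(n+h+3)$ for $n\ge h$, so $F$ is regular. Moreover,

$$q_2<\frac4h\le\mu,\qquad\rho=\frac{h(2h+3)}{2h+1},\qquad\kappa\triangleq K-\rho=\frac1{2h+1}.$$

Let $\varphi(q)=c-q/h$. For $2\le n\le K$, we have $T(q_n)=q_n/n=\varphi(q_n)$. For $q>q_K$, we have $qB_K-\varphi(q)=\delta_q$, so (8) becomes

$$W(q,p)-\varphi(q)=\kappa\delta-\kappa(\delta-\delta_q)-\rho g-\eta s(I)+O(\eta^2).\tag{12}$$

Define

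$$e=\kappa\delta-\frac{3\kappa\eta}{4N}>0,\qquad\varphi^*(q)=\varphi(q)+e\,\frac{q-q_2}{1-q_2}.$$

We claim that the Subset Sum instance has a solution exactly when $\mathrm{OPT}>\varphi^*(\mu)$.

In a yes-instance, (11), (12) and $\rho\sigma\le\kappa/(2N)$ give $V(1)>\varphi^*(1)$. Splitting the prior between $q_2$ and $1$ then yields more than $\varphi^*(\mu)$.

In a no-instance, we check that $V\le\varphi^*$ everywhere.

- On $(q_K,1]$, equations (10) and (12), with $\rho\ge\kappa$, give $V-\varphi\le\kappa\delta-\kappa\eta/N+O(\eta^2)$. This is less than $\varphi^*-\varphi=e+O(\eta^2)$.
- On $[q_2,q_K]$, Theorem 1(a) gives $V\le\varphi\le\varphi^*$.
- On $[0,q_2]$, Theorem 1 places $V$ below the chord from $(0,0)$ to $(q_2,T(q_2))$. This chord lies below $\varphi^*$, since $\varphi^*(0)=c+O(\eta)>0$.

As $\varphi^*$ is affine, $\mathrm{OPT}\le\varphi^*(\mu)$. ∎

### Proof of Lemma 4

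We first record a bound. If $Q\le N-1$ is a sum of independent Bernoulli variables and $1\le n\le N$ is an integer, then

$$\mathbb EQ\ge n\ \Longrightarrow\ \mathbb EF(Q+1)<F(n).\tag{13}$$

Indeed, by (1), $F(i)$ is a strictly increasing concave function of $1/i$. Now apply Jensen's inequality together with

$$\mathbb E\frac1{Q+1}=\int_0^1\mathbb E(1-u)^Q\,du\le\int_0^1e^{-u\mathbb EQ}\,du<\frac1n.$$

If $V(q)=T(q)$, the threshold equilibrium proves the lemma. Otherwise, take an optimal equilibrium $p$, and take $h<K$, $j$ and $Z=h+X$ from Lemma 1. We may assume that $p$ has more than $L$ mixers. Put

$$x=\mathbb EX>0,\qquad d=qD(h+1),\qquad\alpha=q\,\mathbb EF(Z+1)\le r_{h+1}.$$

**Step 1: many agents have nearly equal costs.** Some mixer $i$ has index greater than $K$. For this agent,

$$q\,\mathbb EF(S_{-i}+1)=r_i\ge r_{K+1}\ge qF(K+1).$$

By (13), $\mathbb ES_{-i}<K+1$. Thus $\mathbb EZ<K+2$ and $x<K+1$.

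Every mixer $i\ne j$ satisfies $r_i\le q\,\mathbb EF(Z_{-i}+1)\le\alpha+p_id$. At least $L/2\ge h+1+m$ of these mixers have $p_i\le2x/L$. Hence

$$\alpha\le r_{h+1}\le r_{h+1+m}\le\alpha+\frac{2xd}L.\tag{14}$$

Also $qF(h+1)-\alpha\ge d(1-e^{-x})\ge xd/(K+2)$. Together with (14), this gives

$$\delta\triangleq qF(h+1)-r_{h+1}\ge xd/m.$$

**Step 2: an equilibrium with few participants.** Apply Lemma 3 with

$$J=\{h+2,\dots,h+1+m\},\qquad\tau=\frac{K+3}m,\qquad H=\frac1{(2K+7)^2}.$$

For condition 1, (13) and Jensen's inequality give

$$q\,\mathbb EF(h+1+\mathrm{Bin}(m,\tau))<qF(K+3)\le\alpha\le r_{h+1}.$$

For condition 2, (1) gives $D(h+1+n)\ge D(h+1)/(1+n)^2$. The binomial mean is at most $2K+6$, so Jensen's inequality applies. For condition 3, (14) bounds the sum by $2mxd/L=Hxd/m$, and $xd/m\le\min\{\delta,\tau d\}$.

We obtain an equilibrium $p'$ with at most $h+1+m\le K+L$ participants. If $X'$ counts its movers in $J$, then

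$$q\,\mathbb EF(h+1+X')=r_{h+1},\qquad W(q,p')\ge A_{h+1}+qh(1-\tau)\,\mathbb ED(h+X').\tag{15}$$

**Step 3: comparison with a Poisson variable.** Extend $F$ beyond $N$ by continuing $D$ geometrically with its last ratio. The extended $D$ is positive, nonincreasing and log-convex, and we need no other property of the extension.

Let $x'=\mathbb EX'$ and $y'=-\sum_{i\in J}\ln(1-p_i')$. Since $p_i'\le2\tau\le1/2$, we have $y'-x'\le4m\tau^2$. The variable $Y_{y'}$ stochastically dominates $X'$. Together with (4) and continuity, this gives a $y\in[x',y']$ such that

$$q\,\mathbb EF(h+1+Y_y)=r_{h+1}.\tag{16}$$

Note that $y>0$, since $\delta>0$. Furthermore,

$$\mathbb ED(h+X')\ge\mathbb ED(h+Y_{y'})\ge e^{-(y'-y)}\,\mathbb ED(h+Y_y)\ge(1-4m\tau^2)\,\mathbb ED(h+Y_y).\tag{17}$$

We next compare the original $X$ with $Y_y$. By Newton's inequalities, $n!\,\mathbb P(X=n)$ is log-concave. So the set where $\mathbb P(X=n)>\mathbb P(Y_y=n)$ is an interval. It follows that, for some $n_0$, the difference

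$$\Delta_n=\mathbb P(X>n)-\mathbb P(Y_y>n)$$

is nonnegative for $n<n_0$ and nonpositive for $n\ge n_0$. By regularity, $\omega_n=D(h+n)/D(h+1+n)$ is nonincreasing. Therefore

$$\begin{aligned}\mathbb EF(h+Y_y)-\mathbb EF(h+X)&=\sum_{n\ge0}\omega_nD(h+1+n)\Delta_n\\&\ge\omega_{n_0}\sum_{n\ge0}D(h+1+n)\Delta_n=\omega_{n_0}\frac{r_{h+1}-\alpha}q\ge0.\end{aligned}$$

By (3) and (16),

$$V(q)\le qh\,\mathbb EF(h+Y_y)-R_h=A_{h+1}+qh\,\mathbb ED(h+Y_y).$$

Combining this with (15) and (17) gives

$$W(q,p')\ge(1-\tau-4m\tau^2)V(q)\ge(1-\varepsilon)V(q).\qquad∎$$

### Proof of Theorem 4

If $K\ge\varepsilon^{-3}$, then $\Lambda\le\varepsilon/2$, so the best pure mechanism suffices by Theorem 2. It is found from the upper concave hull of the values of $T$ at $0,q_1,\dots,q_K,1$.

Otherwise, $K+L$ is bounded in terms of $\varepsilon$. Apply Lemma 4 at both posteriors of an optimal mechanism. This gives a mechanism with welfare at least $(1-\varepsilon)\mathrm{OPT}$ and at most $K+L$ participants after each signal.

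Enumerate the polynomially many pairs of sets of at most $K+L$ agents. For each pair, take as variables the two posteriors, their probabilities, and the moving probabilities of the chosen agents. All other agents stay. The condition that the posteriors average to $\mu$ and the equilibrium conditions of all $N$ agents form $O(N)$ polynomial constraints. Their degrees and the number of variables are bounded, and they define a compact set.

With a fixed number of variables and bounded degrees, one can in polynomial time decide whether such a set is empty and, if it is not, compute an algebraic maximizer of a rational polynomial over it [2, Chapter 14]. We maximize expected welfare for each pair and return the best solution. ∎
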